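# Time-optimal versus switching-optimal control of non-resonant linear oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one bounded scalar input brings $d$ undamped linear oscillators to rest in minimal time, the number of switchings grows linearly with that time. We ask how many of these switchings a slower bang-bang control can avoid. For rationally independent frequencies, and initial states tending to infinity, we show that the time-optimal control exceeds the least possible number of switchings by at most a factor that depends only on $d$. For all sufficiently large $d$ the best such factor is exactly
$$\frac\pi2+\frac4\pi\int_0^\infty\frac{1-J_0(t)^{d-2}}{t^2}\,dt ,$$
where $J_0$ is the Bessel function. If the competing control may be only $K\ge2$ times slower, and the ratio of any two frequencies is at most $B\ge2$, then the best factor has order $\sqrt{\min\{d,\log(KB)\}}$. Without rational independence there is no frequency-independent bound, even for three oscillators.

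## I. Introduction

Let
$$\dot x=Ax+bu,\qquad x(t)\in\mathbb R^{2d},\quad u(t)\in[-1,1],\tag{1}$$
be a controllable system in which $A$ has eigenvalues $\pm i\lambda_1,\dots,\pm i\lambda_d$, with the $\lambda_k$ positive and distinct. Every state $x$ can be steered to the origin. Write $T(x)$ for the minimal time. The time-optimal control is unique and bang-bang, that is, piecewise constant with values $\pm1$. Write $N(x)$ for its number of switchings.

Dalin, Ovseevich and Margaliot [1] related this number to the mean motion problem solved by Weyl [2]. They showed that a generic switching function has at least $|\Omega|T/\pi+o(T)$ zeros on $[0,T]$, where $\Omega$ is a mean motion. A linear lower bound was obtained by another method in [3], and general spectra are treated in [4]. For rationally independent frequencies, the exact density of zeros of a fixed sum of cosines is due to Kac [5], and the asymptotics of $T(x)$ are described in [6].

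One motivation given in [1] is nice reachability [7], which asks how simple a control can be while still reaching the target. The results above count the switchings of the *fastest* control. They leave open whether these switchings are needed to reach the target at all. Let $S(x)$ be the least number of switchings of a bang-bang control that steers $x$ to the origin, with no limit on its duration. We study
$$\kappa_d:=\sup_\lambda\ \limsup_{|x|\to\infty}\frac{N(x)}{S(x)},\tag{2}$$
where the supremum is over all *non-resonant*, that is, rationally independent, frequency vectors. Switching counts and minimal time were recently compared for a pendulum of variable length [8]. We know of no earlier bound on (2).

Our contributions are as follows.

- The constant $\kappa_d$ is finite for every $d$. For all sufficiently large $d$ it equals
$$\kappa_d^*:=\frac\pi2+\frac4\pi\int_0^\infty\frac{1-J_0(t)^{d-2}}{t^2}\,dt=2\sqrt{\frac d\pi}+\frac\pi2+O(d^{-1/2}).\tag{3}$$
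- Suppose that the competitor must finish by time $KT(x)$ and that $\lambda_{\max}/\lambda_{\min}\le B$, where $K,B\ge2$. The corresponding constant has order $\sqrt{\min\{d,\log(KB)\}}$ in every dimension.
- The equality $\kappa_d=\kappa_d^*$ fails for $d=2$, and the supremum in (2) becomes infinite for $d=3$ if resonances are allowed.

Section II reduces (2) to an extremal problem on a torus. Section III contains the main results, and Section IV lists open questions. Three technical lemmas are proved in the Appendix.

As for notation, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_p$ refer to the Haar probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with coordinates $\theta_1,\dots,\theta_d$. The positive constants $c,C$ may change from line to line. They are absolute, and in particular independent of $d$, unless a subscript indicates otherwise. The same holds for $O(\cdot)$ in estimates on the torus. Error terms as $T\to\infty$ may depend on the system.

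## II. Preliminaries

### A. Normal form and time-optimal controls

Let $\ell_k$ be a left eigenvector of $A$ for $i\lambda_k$. By controllability we can scale it so that $\ell_k^\top b=-i\lambda_k$. From now on we identify the state with the vector in $\mathbb C^d$ whose entries are $x_k:=\ell_k^\top x$. Then $\dot x_k=i\lambda_k(x_k-u)$. For a control $u$ on $[0,T]$, extended by zero to $\mathbb R$,
$$|x_k(T)|=|x_k(0)-\xi_k(u)|,\qquad \xi_k(u):=i\lambda_k\int e^{-i\lambda_kt}u(t)\,dt.\tag{4}$$
Thus $u$ steers $x$ to the origin iff $x=\xi(u)$.

The switching functions are
$$m(t)=F(\phi+\lambda t),\qquad F(\theta)=F_a(\theta):=\sum_{k=1}^d a_k\cos\theta_k,\tag{5}$$
with $\phi\in\mathbb T^d$ and $a\in[0,\infty)^d\setminus\{0\}$. By the maximum principle, every time-optimal control has the form $\operatorname{sgn}m$. Conversely, $\operatorname{sgn}m$ on $[0,T]$ is the time-optimal control for the state that it steers to the origin. Indeed, $\int mu\,dt$ is a linear functional of $\xi(u)$, and $\operatorname{sgn}m$ is its only maximizer among controls supported in $[0,T]$.

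We also use the following consequence of compactness and Hurwitz's theorem.

**(Z)** The non-zero trigonometric sums with a prescribed finite set of frequencies have a uniformly bounded number of zeros in each unit interval.

Compactness also gives $\int_0^T|m|\,dt\ge c_\lambda\lfloor T\rfloor|a|$. So the compact convex set of states that can be steered to the origin by time $T$ contains the ball of radius $c_\lambda\lfloor T\rfloor$ about the origin. Together with (4) and (Z), this yields
$$c_\lambda|x|\le T(x),\qquad T(x)+N(x)\le C_\lambda(1+|x|).\tag{6}$$

So far the frequencies only had to be distinct. Except in Example 1, we now require more.

**Assumption 1.** The numbers $\lambda_1,\dots,\lambda_d>0$ are linearly independent over $\mathbb Q$.

By the Kronecker–Weyl theorem, the segments $\{\phi+\lambda t:0\le t\le T\}$ then become equidistributed in $\mathbb T^d$ as $T\to\infty$, uniformly in $\phi$.

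### B. The least number of switchings

**Proposition 1.** *Under Assumption 1, $\ \frac12|x|_\infty-1\le S(x)\le\frac12|x|_\infty+C_\lambda$.*

*Proof.* A bang-bang control on $[0,T]$ with switching times $t_1<\dots<t_s$ satisfies
$$\xi_k(u)=\pm\Big(1+2\sum_{l=1}^s(-1)^le^{-i\lambda_kt_l}-(-1)^se^{-i\lambda_kT}\Big).$$
Hence $|\xi_k(u)|\le2s+2$, which is the lower bound.

For the upper bound, let $s=\max\{2,\lceil|x|_\infty/2\rceil\}$. A planar arm with $s$ links of length 2 and one link of length 1 reaches every point of the disc of radius $2s+1$, and in particular $x_k-1$. Choose such a configuration for each $k$. By Kronecker's theorem we can pick $t_1<\dots<t_s<T$ successively so that all the chosen angles are reproduced with arbitrary accuracy. This steers $x$ into the unit ball, and (6) finishes the proof. ∎

### C. Reduction to the torus

Call $a$ *regular* if all $a_k>0$ and no sum $\sum\pm a_k$ vanishes. Regular vectors are dense, and for them $\Sigma:=\{F=0\}$ is a smooth compact hypersurface. Define
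$$d\sigma:=\frac{d\,\mathrm{Area}}{(2\pi)^d|\nabla F|}\ \text{ on }\Sigma,\qquad L:=\sigma(\Sigma),\qquad\beta_k:=\int\sin^2\theta_k\,d\sigma .$$
The measure $\sigma$ is invariant under each reflection $\theta_k\mapsto-\theta_k$. Solving $F=0$ for $\theta_k$ gives
$$\int g\,d\sigma=\mathbb E\sum_{\theta_k:\,F(\theta)=0}\frac{g(\theta)}{2\pi a_k|\sin\theta_k|},\tag{7}$$
where the expectation is over the other angles.

For any $a\neq0$ let $h_k(a):=\frac12\mathbb E[\cos\theta_k\operatorname{sgn}F]$. This is continuous in $a$ and vanishes if $a_k=0$. If $a_k>0$, integrating over $\theta_k$ gives
$$h_k=\frac1\pi\,\mathbb E\sqrt{(1-U_k^2)_+}\in\Big[0,\frac1\pi\Big],\qquad U_k:=\frac1{a_k}\sum_{l\ne k}a_l\cos\theta_l.\tag{8}$$
By (7), $h_k=a_k\beta_k$ for regular $a$.

The next result combines Kac's formula [5] with the description of distant states in [6], where $\sigma$ also appears. We give a proof because we need uniformity in $a$ and $\phi$.

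**Proposition 2.** *Under Assumption 1 there is a continuous function $\nu(a)$ with the following property. If $x$ is steered to the origin by $\operatorname{sgn}m$ on $[0,T]$, then, uniformly in $a$ and $\phi$,*
$$N(x)=\nu(a)T+o(T),\qquad|x_k|=2\lambda_kh_k(a)T+o(T).\tag{9}$$
*For regular $a$,*
$$\nu(a)=\int\Big|\sum_k\lambda_ka_k\sin\theta_k\Big|\,d\sigma.\tag{10}$$

*Proof.* Let $n(a,\theta)$ count the sign changes of $F_a(\theta+\lambda t)$ for $0<t<1$, and put $\nu(a):=\mathbb E\,n(a,\cdot)$. By (Z), $n$ is bounded, and
$$N(x)=\int_0^Tn(a,\phi+\lambda t)\,dt+O(1).$$

For fixed $a$ and almost every $\theta$, all zeros of $F_a(\theta+\lambda t)$ are simple. To see this, discard the angles with $a_k=0$. If one angle remains, the claim is clear. Otherwise $\Sigma$ is smooth outside a finite set, and the trajectories through that set form a null set. On the smooth part, apply Sard's theorem to the map $\Sigma\times\mathbb R\ni(\theta,t)\mapsto\theta-\lambda t$, whose Jacobian is $|\lambda^\top\nabla F|/|\nabla F|$.

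Hence, for every $a$, the function $n$ is jointly continuous at $(a,\theta)$ for almost every $\theta$. In particular $\nu$ is continuous. The function $e^{-i\theta_k}\operatorname{sgn}F_a(\theta)$ has the same continuity property, and its mean is $2h_k$. Equidistribution now gives (9) along every sequence with $T\to\infty$ and $a/|a|$ convergent. This proves uniformity. Finally, (10) is the area formula for the map above. ∎

The last step works for every real vector $\lambda$. It shows that the right side of (10) is the number of zeros of $m$ per unit time, averaged over $\phi$.

For regular $a$ define
$$\|y\|_a:=\int\Big|\sum_k\frac{y_k\sin\theta_k}{\beta_k}\Big|\,d\sigma,\qquad R(a):=\|(1,\dots,1)\|_a .$$
The norm $\|\cdot\|_a$ is even in each coordinate, so it is nondecreasing in each $|y_k|$. Note that $\max_kh_k>0$ for every $a\ne0$, because $2\sum a_kh_k=\mathbb E|F|$. Propositions 1 and 2 therefore give
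$$\limsup_{|x|\to\infty}\frac{N(x)}{S(x)}=\sup_{a\text{ regular}}\frac{\|(\lambda_kh_k)_k\|_a}{\max_k\lambda_kh_k}.$$
The quotient is at most $R(a)$. It tends to $R(a)$ when non-resonant vectors $\lambda$ tend to $(1/h_1,\dots,1/h_d)$. Thus
$$\kappa_d=\sup_{a\text{ regular}}R(a).\tag{11}$$

### D. Three estimates

Let $d\ge3$ and let $a$ be regular. Since $R$ is invariant under scaling and permutations, assume that $1=a_1\ge a_2\ge\dots\ge a_d$. Put
$$\delta:=1-a_2,\qquad v:=\Big(\sum_{k\ge3}a_k^2\Big)^{1/2},\qquad r:=\delta+v,\qquad w:=\sum_{k\ge3}a_k\cos\theta_k .$$
So $r$ measures the distance from $a$ to $(1,1,0,\dots,0)$. Away from this point, the angles have nearly the same second moments under $\sigma/L$ as under the Haar measure.

**Lemma 1.** *We always have $\beta_k\ge1/(2\pi|a|)$. If $0<\varepsilon<1$ and $r\ge\varepsilon$, then*
$$\max_k\frac L{\beta_k}\le C_\varepsilon,\qquad\sum_k\Big|\frac L{\beta_k}-2\Big|\le C_\varepsilon d^{2/7}.\tag{12}$$

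Near this point the first two angles behave differently from the others. Write
$$X:=\frac{\sin\theta_1}{\beta_1}+\frac{\sin\theta_2}{\beta_2},\qquad Y:=\sum_{k\ge3}\frac{\sin\theta_k}{\beta_k},\qquad Z:=\sum_{k\ge3}\sin\theta_k,\qquad Y_0:=\frac{2Z}L .$$
Also let
$$\gamma_j:=2\,\mathbb E\Big|\sum_{k=1}^j\sin\theta_k\Big|=\frac4\pi\int_0^\infty\frac{1-J_0(t)^j}{t^2}\,dt .$$
The equality follows from $|s|=\frac2\pi\int_0^\infty(1-\cos st)\,t^{-2}dt$. Thus $\kappa_d^*=\pi/2+\gamma_{d-2}$.

**Lemma 2.** *There is an absolute constant $\varepsilon_0\in(0,1/20)$ such that, if $r\le\varepsilon_0$, then*
$$L=\frac1{\pi^2}\log\frac1r+O(1),\qquad\beta_1=\frac2{\pi^2}+O(r^{1/4}),\qquad\beta_k\ge\frac L4\quad(k\ge3),$$
*and*
$$\int|X|\,d\sigma\le\frac\pi2+\frac CL,\qquad\int|Y-Y_0|\,d\sigma\le\frac CL,\qquad\Big|\int|Y_0|\,d\sigma-\gamma_{d-2}\Big|\le\frac CL.\tag{13}$$

The last lemma is a Gaussian approximation of a standard type.

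**Lemma 3.** *For $y\in\mathbb R^d$ and independent uniform signs $\epsilon_k$,*
$$\mathbb E_\epsilon\Big|\sum_k\epsilon_ky_k\Big|\le\sqrt{2/\pi}\,\big(|y|^2+C|y|_\infty^2\big)^{1/2}.\tag{14}$$
*Moreover, $\gamma_j=2\sqrt{j/\pi}+O(j^{-1/2})$.*

This gives the expansion in (3).

## III. Main results

We first allow the competing control unlimited time.

**Theorem 1.** *Let $\kappa_d$ be defined by (2), with the supremum over frequencies that satisfy Assumption 1.*

1. *For every $d\ge1$, $\ \kappa_d\le\pi d/2$.*
2. *For every $d\ge3$, $\ \kappa_d\ge\kappa_d^*$.*
3. *There is an absolute constant $d_0$ such that $\kappa_d=\kappa_d^*$ for all $d\ge d_0$.*

*Proof.* We use (11) throughout.

*Part 1.* By rotation invariance, $U_k$ in (8) is distributed as $\rho\cos\psi$, where $\psi$ is a uniform angle independent of $\rho\ge0$. Conditionally on $\rho$ and on $|U_k|<1$, the variable $|U_k|$ is stochastically smaller than the absolute cosine of a uniform angle. This is clear for $\rho\le1$. For $\rho>1$ it holds because the ratio of the two densities is proportional to $\sqrt{(1-s^2)/(\rho^2-s^2)}$, which decreases on $(0,1)$. By (7) and (8),
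$$\beta_k\ge\frac1{\pi a_k}\cdot\frac2\pi\,\mathbb P(|U_k|<1)=\frac2\pi\int|\sin\theta_k|\,d\sigma .$$
The triangle inequality gives $R(a)\le\pi d/2$.

*Part 2.* Reflecting $\theta_3,\dots,\theta_d$ simultaneously preserves $X$ and reverses $Y$. Hence
$$R(a)=\int\max\{|X|,|Y|\}\,d\sigma.\tag{15}$$
Fix $d\ge3$ and $0<\eta<1$, and let $r\to0$ through regular vectors. Then $L\to\infty$. For $G:=\{|\sin\theta_1|\ge\eta\}$, formula (7) gives
$$\int_G|\sin\theta_1|\,d\sigma=\frac1\pi\,\mathbb P\big(|a_2\cos\theta_2+w|\le\sqrt{1-\eta^2}\big)\longrightarrow\frac1\pi\,\mathbb P(|\sin\theta_2|\ge\eta).$$
In particular $\sigma(G)\le1/(\pi\eta)$, so $\int_G|Y_0|\,d\sigma\le2d/(\pi\eta L)\to0$. By (13), $\int_{\Sigma\setminus G}|Y|\,d\sigma\to\gamma_{d-2}$.

Reflecting $\theta_2$ shows that $\int_G|X|\,d\sigma\ge\beta_1^{-1}\int_G|\sin\theta_1|\,d\sigma$, and $\beta_1\to2/\pi^2$. Bound the maximum in (15) from below by $|X|$ on $G$ and by $|Y|$ elsewhere. This gives
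$$\kappa_d\ge\frac\pi2\,\mathbb P(|\sin\theta_2|\ge\eta)+\gamma_{d-2}.$$
Now let $\eta\to0$.

*Part 3.* Suppose first that $r\le\varepsilon_0$. By (13) and (15),
$$R(a)\le\kappa_d^*+\frac CL-\int\min\{|X|,|Y_0|\}\,d\sigma.\tag{16}$$
We show that the last term outweighs the error $C/L$. Let $G'\subset\Sigma$ be defined by
$$|w|\le\tfrac14,\qquad|Z|\ge\tfrac12\sqrt{d-2},\qquad|\cos\theta_2|\le\tfrac14,\qquad\sin\theta_1>0,\qquad\sin\theta_2>0 .$$
We have $\mathbb EZ^2=(d-2)/2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, the condition on $Z$ has probability at least $1/12$. The condition on $w$ fails with probability at most $8v^2\le1/50$. When the conditions on $\theta_2,\dots,\theta_d$ hold, the equation $F=0$ has a solution $\theta_1$ with $\sin\theta_1\ge\sqrt3/2$. So (7) gives $\sigma(G')\ge c$.

On $G'$ we have $X\ge1$, since $\beta_1=h_1\le1/\pi$. We also have $|Y_0|\ge\sqrt{d-2}/L$ there. Thus (16) becomes
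$$R(a)\le\kappa_d^*+\frac{C-c\min\{L,\sqrt{d-2}\}}{L}.$$
By Lemma 2, $L\to\infty$ as $r\to0$, uniformly in $d$. Hence there are absolute constants $\varepsilon_1\in(0,\varepsilon_0]$ and $d_1$ such that $R(a)<\kappa_d^*$ whenever $r\le\varepsilon_1$ and $d\ge d_1$.

Now suppose that $r\ge\varepsilon_1$. Put $y_k:=(L/\beta_k)\sin\theta_k$. Under the probability measure $\sigma/L$, the mean of $|\sum y_k|$ is $R(a)$ and the mean of $y_k^2$ is $L/\beta_k$. Reflection invariance lets us insert independent signs. Then (14), Jensen's inequality and (12) give
$$R(a)\le\sqrt{2/\pi}\,\Big(\sum_k\frac L{\beta_k}+C\max_k\frac{L^2}{\beta_k^2}\Big)^{1/2}\le2\sqrt{d/\pi}+Cd^{-3/14}.$$
By (3), this is less than $\kappa_d^*$ for all large $d$. Together with Part 2, this proves the theorem. ∎

**Remark 1.** In Part 2 the frequencies $\lambda_k\approx1/h_k$ satisfy $\lambda_1/\lambda_2\to1$ and $\lambda_k/\lambda_1\to\infty$ for $k\ge3$. So the extremal systems consist of two slow, beating oscillators and $d-2$ fast ones. The slow pair contributes $\pi/2$. The fast oscillators contribute $\gamma_{d-2}$, which is $4/\pi$ times the mean reach of a planar arm with $d-2$ unit links and random angles. This is the arm of the Bohl–Weyl–Wintner formula used in [1].

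The control in Proposition 1 may be extremely slow, so we now limit its duration. Let $S_K(x)$ be the least number of switchings of a bang-bang control that steers $x$ to the origin in time at most $KT(x)$. Define
$$\kappa_d(K,B):=\sup_\lambda\ \limsup_{|x|\to\infty}\frac{N(x)}{S_K(x)},$$
where $\lambda$ satisfies Assumption 1 and $\lambda_{\max}/\lambda_{\min}\le B$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $K,B\ge2$,*
$$c\sqrt{\min\{d,\log(KB)\}}\le\kappa_d(K,B)\le C\sqrt{\min\{d,\log(KB)\}} .$$

*Proof. Upper bound.* Theorem 1 gives $\kappa_d(K,B)\le\kappa_d\le C\sqrt d$. It remains to prove the logarithmic bound, and we may assume that $d\ge3$.

We first claim that $\|y\|_a\le C|y|$. The functions $\sin\theta_k$ are orthogonal in $L^2(\sigma)$, so
$$\|y\|_a\le\Big(\sum_ky_k^2\,L/\beta_k\Big)^{1/2}.$$
If $r\ge\varepsilon_0$, the claim follows from (12). If $r<\varepsilon_0$, apply this inequality only to the coordinates $k\ge3$, where $L/\beta_k\le4$. The first two coordinates contribute at most $|y|_\infty\int|X|\,d\sigma\le C|y|$. This proves the claim.

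Therefore $\nu(a)\le C|(\lambda_kh_k)_k|$. Also $|(h_k)_k|\ge1/(2\pi)$ by Lemma 1. Both inequalities extend to all $a\neq0$ by continuity. By (9), all sufficiently large $x$ satisfy
$$N(x)\le C|x|,\qquad\lambda_{\min}T(x)\le C|x|.\tag{17}$$

The next step adapts the derivation of Chang's lemma from Rudin's inequality [9], [10]. Let $u$ be a bang-bang control with $s$ switchings that steers $x$ to the origin by time $KT(x)$. Extend it by zero, write $\Lambda=\lambda_{\max}$, and put
$$f(t):=\frac\Lambda2\Big(u\big(t+\tfrac1\Lambda\big)-u\big(t-\tfrac1\Lambda\big)\Big),\qquad Q(t):=\frac1{|x|}\operatorname{Re}\sum_k\bar x_ke^{-i\lambda_kt}.$$
Then $|f|\le\Lambda$ and $\int|f|\le2s+2$. The support of $f$ lies in an interval $I$ of length $KT(x)+2/\Lambda$. By (4),
$$\int f(t)e^{-i\lambda_kt}\,dt=\frac{\sin(\lambda_k/\Lambda)}{\lambda_k/\Lambda}\,x_k .$$
Hence, for any level $H\ge1$,
$$|x|\sin1\le\int fQ\,dt\le H(2s+2)+\Lambda\int_I(|Q|-H)_+\,dt.\tag{18}$$

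Since $\mathbb Ee^{t\cos\theta_1}\le e^{t^2/4}$, a sum $F_a$ with $|a|=1$ satisfies $\mathbb P(|F_a|>t)\le2e^{-t^2}$. Thus $\mathbb E(|F_a|-H)_+\le e^{-H^2}$. Equidistribution is uniform over this compact family of continuous functions. So for fixed $H$ and large $x$, the last term in (18) is at most
$$2\Lambda KT(x)e^{-H^2}\le CKB\,e^{-H^2}|x| .$$
Take $H^2=\log(C'KB)$ with $C'$ a large absolute constant. That term is then at most $|x|/2$, and (18) gives $|x|\le C(s+1)\sqrt{\log(KB)}$. Since $s\to\infty$ with $|x|$, the upper bound follows from (17).

*Lower bound.* Let $c_1>0$ be a small absolute constant, chosen below. We show that $\kappa_d(K,B)\ge c\sqrt j$ for every integer $j$ with
$$2\le j\le d-1,\qquad3^j\le c_1KB.$$
Taking the largest such $j$ proves the bound. If there is no such $j$, then $\min\{d,\log(KB)\}\le C$, and the trivial bound $\kappa_d(K,B)\ge1$ suffices.

Fix rationally independent $\omega_2,\dots,\omega_d\in(0,1)$. Let $\lambda_1=1$ and $\lambda_k=B-\eta\omega_k$ for $k\ge2$, where $\eta\in(0,1/2)$ is small. Assumption 1 holds for all but countably many $\eta$. Fix an irrational $\alpha\in[1/(2B),1/B]$ and put
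$$a_1=1,\qquad a_2=\dots=a_{j+1}=\alpha,\qquad a_k=0\quad(k>j+1).$$

On the torus of the first $j+1$ angles this vector is regular, and $\delta\ge1/2$. Lemma 1 gives $cL\le\beta_k\le L$ for $k\le j+1$. In particular $L\le C\beta_1\le C$. Moreover $\lambda_ka_k\ge1/4$ for these $k$. By (10) and Khinchin's inequality,
$$\nu(a)\ge c\int\Big(\sum_{k\le j+1}\sin^2\theta_k\Big)^{1/2}d\sigma\ge\frac c{\sqrt{j+1}}\sum_{k\le j+1}\beta_k\ge c\sqrt j\,L .$$
Let $x$ be the state in Proposition 2, with $T=T(x)\to\infty$. Then $N(x)\ge c\sqrt j\,LT$ and $|x_k|=2\lambda_kh_kT+o(T)$. Here $h_1\le L$, $\ h_2=\dots=h_{j+1}\le L/B$, and the other $h_k$ vanish. We steer $x$ to the origin in three stages, restarting the clock at each stage.

*Stage 1.* Apply $\operatorname{sgn}\cos(t+\phi_1)$ for time $\pi h_1T\le T$. By (4), a suitable $\phi_1$ makes $|x_1|=o(T)$, while the other moduli change by $o(T)$. This uses at most $LT+O(1)$ switchings.

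*Stage 2.* Let $z:=\sum_{k=2}^{j+1}e^{i\theta_k}$. Along $\theta=\phi+\lambda t$, apply
$$u=\begin{cases}\operatorname{sgn}\operatorname{Re}z,&|z|>j/2,\\1,&|z|\le j/2.\end{cases}$$
Put $p:=\mathbb P(|z|>j/2)$. Considering the event that all $j$ angles lie within $\pi/3$ of zero shows that $p\ge3^{-j}$. The mean $\mathbb E[ue^{-i\theta_k}]$ has a common real value $g$ for $2\le k\le j+1$, and vanishes for the other $k$. Averaging over a common rotation of the angles gives
$$jg=\mathbb E[u\operatorname{Re}z]=\frac2\pi\,\mathbb E\big[|z|\,1_{|z|>j/2}\big]\ge\frac{jp}\pi .$$
Run this control for time $T_2:=2h_2T/g$. By (4) and equidistribution, suitable phases $\phi_k$ make the whole state $o(T)$. If $c_1$ is small enough, then
$$T_2\le\frac{2\pi LT}{Bp}\le\frac{C3^j}{B}\,T\le\frac{KT}4.\tag{19}$$

To count the switchings, consider the maximal time intervals on which $|z|>j/2$. Their total length is $pT_2+o(T)$. As a function of $\eta t$, the expression $|z|^2-j^2/4$ is a non-zero trigonometric sum with frequencies $\omega_k-\omega_l$. By (Z), there are at most $C_\omega(\eta T_2+1)$ such intervals.

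On each of them $|\frac d{dt}\arg z-B|\le\eta j/|z|<1$, so $\arg z$ increases at a rate below $2B$. The number of switchings is therefore at most
$$\frac{2B}\pi\,pT_2+3C_\omega\eta T_2+o(T).$$
By the first inequality in (19), this is at most $5LT+o(T)$ if $\eta$ is small enough.

*Stage 3.* By (6), the remaining state can be steered to the origin in time $o(T)$ with $o(T)$ switchings.

The total time is at most $T+KT/4+o(T)<KT$, and the total number of switchings is at most $6LT+o(T)$. Hence $\kappa_d(K,B)\ge c\sqrt j$. ∎

**Remark 2.** For non-resonant frequencies in a fixed band and large initial states, Theorem 2 says that saving a large factor $M$ of the switchings requires a control that is at least $e^{cM^2}$ times slower. Thus the mean motion bound of [1] extends to all controls whose duration is comparable to the optimal one, up to a factor independent of the dimension.

The next example shows that Assumption 1 cannot be dropped.

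**Example 1.** Let $d=3$ and $\lambda=(1,\Lambda-1,\Lambda+1)$, with $\Lambda>2$ irrational. For small $\eta>0$,
$$m(t)=\cos t\,(\cos\eta+\cos\Lambda t)$$
has the form (5). Let $x$ be the state that $\operatorname{sgn}m$ steers to the origin in time $T$. The two factors have simple zeros and at most two common zeros, so $N(x)=(1+\Lambda)T/\pi+O(1)$.

The controls $\operatorname{sgn}m$ and $\operatorname{sgn}\cos t$ differ on a set of measure $\eta T/\pi+O(1)$. Apply the second one on $[0,T]$, and then use (6). This gives $S(x)\le T/\pi+C_\Lambda(\eta T+1)$. Letting $T\to\infty$ and then $\eta\to0$ yields
$$\limsup_{|x|\to\infty}N(x)/S(x)\ge1+\Lambda,$$
which can be arbitrarily large.

For two oscillators, (11) is a problem in one variable, and formula (3) does not give the answer.

**Proposition 3.** *For $0<\rho<1$ let $\Delta(\theta):=\sqrt{1-\rho^2\cos^2\theta}$, $\ I_1:=\int_0^{\pi/2}\Delta\,d\theta$ and $I_2:=\int_0^{\pi/2}\Delta^{-1}\sin^2\theta\,d\theta$. Then*
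$$\kappa_2=\sup_{0<\rho<1}\int_0^{\pi/2}\max\Big\{\frac1{I_1},\frac{\sin\theta}{I_2\,\Delta(\theta)}\Big\}\,d\theta\;>\;\frac\pi2=\kappa_2^* .$$

*Proof.* For $a=(1,\rho)$ we have $|\sin\theta_1|=\Delta(\theta_2)$ on $\Sigma$. Reflection invariance gives $R(a)=\int\max_k(|\sin\theta_k|/\beta_k)\,d\sigma$. Formula (7) with $k=1$ turns this into the stated integral.

In terms of the complete elliptic integrals $\mathbf K,\mathbf E$ of modulus $\rho$, we have $I_1=\mathbf E$ and $I_2=(\mathbf E-(1-\rho^2)\mathbf K)/\rho^2$. Put $\tau:=\frac14(1-\rho^2)\log\frac1{1-\rho^2}$. The standard expansions as $\rho\to1$ [11] give $I_1=1+\tau+o(\tau)$ and $I_2=1-\tau+o(\tau)$.

For fixed $\theta>0$ we have $\sin\theta/\Delta(\theta)=1+o(\tau)$. So the integrand is $1+\tau+o(\tau)$ pointwise, and is at least $1-2\tau$ everywhere when $\rho$ is near 1. By Fatou's lemma, the integral exceeds $\pi/2$ for $\rho$ near 1. ∎

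## IV. Discussion

For non-resonant oscillators and large initial states, the time-optimal control is also switching-optimal up to a factor that depends only on the number of oscillators. We found this factor exactly for large $d$. We also found its order of magnitude, in every dimension, when the duration and the frequency band are limited.

The threshold $d_0$ was not computed. Whether $\kappa_d=\kappa_d^*$ for every $d\ge3$ remains open. Our results are asymptotic in $|x|$, and the size of the state needed depends on the frequencies. It would be useful to quantify this under a Diophantine condition, and to determine which resonances destroy the frequency-independent bound.

## Appendix: proofs of Lemmas 1–3

### A. Auxiliary bounds

From the behavior of the Bessel functions at zero and at infinity, and from $|J_0(s)|<1$ for $s\ne0$, there is $c_0>0$ such that
$$|J_0(s)|\le(1+c_0s^2)^{-1/4},\qquad|J_2(s)|\le Cs^2(1+c_0s^2)^{-5/4}.$$
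Let $\Pi(t):=\prod_k(1+c_0a_k^2t^2)^{-1/4}$. Any sum of the $a_k^2$ that omits at most two terms is at least $v^2$. Hence $6\sum_{i<j<k}a_i^2a_j^2a_k^2\ge v^6$. It follows that $\Pi(t)\le(1+cv^6t^6)^{-1/4}$ and $\int_0^\infty\Pi\,dt\le C/v$. Fourier inversion gives the following fact, which does not need regularity.

**(D)** A sum $\sum a_k\cos\theta_k$ has density at most $C/v$, where $v$ is the Euclidean norm of its coefficients after the two largest are deleted.

By the coarea formula, $\int g\,d\sigma$ is the density at zero of $F$ under the Haar measure weighted by $g$. Taking $g=1$ and $g=-\cos2\theta_k$, we obtain
$$L=\frac1\pi\int_0^\infty\prod_lJ_0(a_lt)\,dt,\qquad2\beta_k-L=\frac1\pi\int_0^\infty J_2(a_kt)\prod_{l\ne k}J_0(a_lt)\,dt.\tag{20}$$
The absolute values of the second integrands, summed over $k$, are at most $-Ct\,\Pi'(t)$. Integration by parts gives
$$L+\sum_k|2\beta_k-L|\le C/v.\tag{21}$$

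Let $q$ be the density of $\cos\theta_1+a_2\cos\theta_2$. By (7), the marginal of $\sigma$ on $(\theta_3,\dots,\theta_d)$ has density $q(w)$. In particular,
$$L=\mathbb E\,q(w),\qquad L-2\beta_k=\mathbb E[q(w)\cos2\theta_k]\quad(k\ge3).\tag{22}$$

We need two bounds for $w$, whose density we denote by $p_w$:
$$p_w(s)\le Cv/s^2\qquad(|s|\ge64v),\tag{23}$$
$$\Big\|\log\frac{|w-s|}{|s|+v}\Big\|_2\le C\qquad(s\in\mathbb R).\tag{24}$$

For (23) we use a critical index decomposition, as in [12]. Put $v_k^2:=\sum_{l\ge k}a_l^2$. Let $j\ge3$ be the first index with $a_j\le v_j/4$, or $j=d+1$ if there is none. For $3\le k<j$ we have $v_{k+1}^2\le\frac{15}{16}v_k^2$, so $\sum_{3\le k<j}a_k\le32v$. This settles the case $j=d+1$.

Otherwise split the terms with $k\ge j$ by the parity of $k$ into two independent sums $w_1,w_2$. In each, the squares of the coefficients add up to at least $(v_j^2-a_j^2)/2\ge\frac{15}{32}v_j^2$. At least $\frac{11}{32}v_j^2$ remains after the two largest are deleted. By (D), both sums have density at most $C/v_j$. So the density of $w_1+w_2$ at $y$ is at most
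$$\frac C{v_j}\Big(\mathbb P\big(|w_1|\ge\tfrac{|y|}2\big)+\mathbb P\big(|w_2|\ge\tfrac{|y|}2\big)\Big)\le\frac{Cv_j}{y^2}.$$
The terms with $k<j$ shift the argument by at most $32v\le|s|/2$. This proves (23).

For (24), Esseen's concentration inequality [13] gives
$$\mathbb P(|w-s|\le y)\le Cy\int_0^{1/y}|\mathbb Ee^{itw}|\,dt\le Cy\int_0^{1/y}(1+c_0v^2t^2)^{-1/4}dt\le C\sqrt{y/v}.$$
Let $W:=|w-s|/(|s|+v)$ and $0<\eta\le1/4$. If $|s|\le v$, then $\mathbb P(W\le\eta)\le C\sqrt\eta$. If $|s|>v$, Chebyshev's inequality also applies, and
$$\mathbb P(W\le\eta)\le C\min\big\{v^2/s^2,\sqrt{\eta|s|/v}\big\}\le C\eta^{2/5}.$$
Since also $\mathbb EW^2\le1$, both tails of $\log W$ decay exponentially, with absolute constants. This proves (24).

### B. Proof of Lemma 1

The function $J_0(s)+J_2(s)=2J_1(s)/s$ is the characteristic function of the real part of a uniform point $D$ in the unit disc. So, by (20), $2\beta_k$ is the density at zero of $\operatorname{Re}\zeta$, where
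$$\zeta:=a_kD+\sum_{l\ne k}a_le^{i\theta_l}$$
and $D$ is independent of the angles. The law of $\zeta$ is rotation invariant. Hence $\mathbb P(|\operatorname{Re}\zeta|\le y)\ge\frac2\pi\mathbb E\min\{1,y/|\zeta|\}$. Divide by $2y$, let $y\to0$, and apply Jensen's inequality:
$$2\beta_k\ge\frac1\pi\,\mathbb E|\zeta|^{-1}\ge\frac1{\pi|a|}.$$

Since $|a|\le2+v$, this bound and (21) show that both quantities in (12) are at most $C(1+1/v)$. We may therefore assume that $v<\varepsilon/256$, and then $\delta\ge\varepsilon/2$.

The function $q$ is an average of translates of the arcsine density $\pi^{-1}(1-s^2)^{-1/2}1_{|s|<1}$, by amounts at most $1-\delta$. So $\int q^{4/3}\le C$, and $q,q'$ are bounded by $C_\varepsilon$ on $|s|\le\varepsilon/4$. Using (23) outside this interval, we get
$$\mathbb E|q(w)-q(0)|^{4/3}\le C_\varepsilon\Big(\mathbb E|w|^{4/3}+v\int q^{4/3}+\mathbb P(|w|>\varepsilon/4)\Big)\le C_\varepsilon v .$$
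By (22), $L\le C_\varepsilon$. Since now $\beta_k\ge c$, this proves the first bound in (12).

For suitable signs, (22) and Hölder's inequality give
$$\sum_{k\ge3}|L-2\beta_k|\le\|q(w)-q(0)\|_{4/3}\,\Big\|\sum_{k\ge3}\pm\cos2\theta_k\Big\|_4\le C_\varepsilon v^{3/4}\sqrt d .$$
For $k=1,2$ we have $|L-2\beta_k|\le L$. The sum in (12) is therefore at most
$$C_\varepsilon\big(1+\min\{1/v,\ v^{3/4}\sqrt d\}\big)\le C_\varepsilon d^{2/7}.\qquad∎$$

### C. Proof of Lemma 2

For $|s|<1+a_2$ and $s\neq\pm\delta$, the convolution defining $q$ is a complete elliptic integral [11]:
$$q(s)=\frac{2\,\mathbf K(k)}{\pi^2\sqrt{\Gamma}},\qquad\Gamma:=4a_2+(\delta^2-s^2)_+,\qquad1-k^2=\frac{|s^2-\delta^2|}{\Gamma}.$$
Also $q(s)=0$ for $|s|>1+a_2$, and $\mathbf K(k)=-\frac12\log(1-k^2)+O(1)$ on $0\le k<1$. Hence, for $\delta\le1/2$ and almost every real $s$,
$$q(s)=-\frac{\log|s-\delta|+\log|s+\delta|}{2\pi^2\sqrt{a_2}}+O(1+|s|).$$
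Substitute $w$ for $s$, and apply (24) at the points $\pm\delta$. Since $\delta\log(1/r)\le C$, we obtain $\|q(w)-\pi^{-2}\log(1/r)\|_2\le C$. This gives the formula for $L$, and
$$\|q(w)-L\|_2\le C.\tag{25}$$

By (22), (25) and Bessel's inequality, $\sum_{k\ge3}(L-2\beta_k)^2\le C$. So $\beta_k\ge L/4$ for $k\ge3$ if $\varepsilon_0$ is small. The Cauchy–Schwarz inequality and the orthogonality of the sines give
$$\int|Y-Y_0|\,d\sigma\le\Big(\sum_{k\ge3}\frac{(L-2\beta_k)^2}{L\beta_k}\Big)^{1/2}\le\frac CL .$$

Next let $g(\theta):=\mathbb E_\epsilon|\sum_{k\ge3}\epsilon_k\sin\theta_k|$, so that $2\,\mathbb Eg=\gamma_{d-2}$. The norm $y\mapsto\mathbb E_\epsilon|\sum\epsilon_ky_k|$ is dominated by $|y|$. Therefore $g$ is 1-Lipschitz, and the Poincaré inequality on the torus gives $\operatorname{Var}g\le1$. Since $w$ is invariant under reflections, (25) yields
$$\int|Y_0|\,d\sigma=\frac2L\,\mathbb E[q(w)g]=\gamma_{d-2}+\frac2L\operatorname{Cov}(q(w),g)=\gamma_{d-2}+O(1/L).$$

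It remains to treat the first two angles. Let $F_0:=\cos\theta_1+\cos\theta_2$. Then
$$\mathbb P(\operatorname{sgn}F\ne\operatorname{sgn}F_0)\le\mathbb P(|F_0|\le\sqrt r)+\mathbb P(|F-F_0|\ge\sqrt r)\le Cr^{1/4}.$$
So $h_1=\beta_1$ and $h_2$ both equal $\frac14\mathbb E|F_0|+O(r^{1/4})=2/\pi^2+O(r^{1/4})$.

Finally, apply the area formula behind (10) with frequencies $(1,1,0,\dots,0)$. A non-constant sinusoid plus a constant has at most two zeros per period. Hence $\int|a_1\sin\theta_1+a_2\sin\theta_2|\,d\sigma\le1/\pi$. By the monotonicity of $\|\cdot\|_a$,
$$\int|X|\,d\sigma\le\frac1{\pi\min\{h_1,h_2\}}\le\frac\pi2+Cr^{1/4}\le\frac\pi2+\frac CL.\qquad∎$$

### D. Proof of Lemma 3

We follow Haagerup's integral method [14]. We may assume that all $y_k>0$ and $|y|=1$. Put $M:=|y|_\infty$. Then
$$\mathbb E_\epsilon\Big|\sum_k\epsilon_ky_k\Big|-\sqrt{\frac2\pi}=\frac2\pi\int_0^\infty\Big(e^{-t^2/2}-\prod_k\cos y_kt\Big)\frac{dt}{t^2}.$$
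Since $M\le1$, it suffices to bound the right side above by $CM^2$.

For $t\le1/M$, use $\cos s\ge e^{-s^2/2-s^4}$ on $|s|\le1$. The bracket is then at most $M^2t^4e^{-t^2/2}$, so this range contributes at most $CM^2$. The Gaussian term on $t\ge1/M$ also contributes at most $CM^2$.

For the remaining term, $|\cos s|\le e^{-(\sin^2s)/2}$ and convexity give
$$\prod_k|\cos y_kt|\le\sum_ky_k^2\exp\Big(-\frac{\sin^2y_kt}{2y_k^2}\Big).$$
The $k$th exponential has integral at most $C$ over each interval $|t-l\pi/y_k|\le\pi/(2y_k)$, $l=0,1,\dots$. On the part of this interval where $t\ge1/M$, we have $t^{-2}\le M^2/\max\{1,l^2\}$. Summing over $l$ and $k$ proves (14).

Applying (14) with $y_k=2\sin\theta_k$ gives $\gamma_j\le\sqrt{2/\pi}\,(2j+C)^{1/2}$. In the other direction, the product formula for $J_0$ gives $0\le J_0(t)\le e^{-t^2/4}$ on $[0,2]$, while $\sup_{t\ge2}|J_0(t)|<1$. Thus
$$\gamma_j\ge\frac4\pi\int_0^\infty\frac{1-e^{-jt^2/4}}{t^2}\,dt-Ce^{-cj}=2\sqrt{j/\pi}-Ce^{-cj}.\qquad∎$$
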